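# On the complexity of computing all supported efficient solutions and non-dominated vectors in multi-objective integer network flow problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the time needed to list the supported efficient solutions, and the supported non-dominated vectors, of an integer network flow problem with a fixed number $p$ of objectives. Supported means optimal for a strictly positive weighted sum, and all data are encoded in binary. Let $K$ be the size of the set to be listed. Up to a factor polynomial in the input length, the solutions are listed deterministically in time $K^{\lfloor p/2\rfloor}$ and polynomial space. The vectors are listed by a Monte Carlo algorithm in time $K^{\max\{2,\lfloor p/2\rfloor\}}$, however many flows share a vector. For $p\ge4$, a smaller exponent for either task would give an exponential improvement over exhaustive search for the satisfiability of nondeterministic branching programs. This holds even when all extreme non-dominated vectors are given in advance. If no such improvement exists, both exponents are optimal for $p\ge4$, and the solutions can be listed with polynomial delay exactly when $p\le3$.

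*Keywords:* Multi-objective network flows; Supported efficient solutions; Output-sensitive complexity; Parametric shortest paths; Sparse interpolation

## 1. Introduction

Routing, distribution and assignment decisions are commonly modelled as network flows, and they are seldom judged by one criterion. In the multi-objective integer network flow (MOINF) problem, the whole non-dominated set cannot be listed in time polynomial in the input and output sizes unless P = NP, even for two objectives [6]. Attention therefore goes first to the supported solutions, which optimize a weighted sum of the objectives and form the first phase of two-phase methods.

Eusébio and Figueira [12] showed that this phase requires more than visiting the vertices and edges of the flow polytope. Supported solutions also occur inside faces of higher dimension, where earlier algorithms missed them. The following approaches are now available.

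1. Algorithms for the extreme vectors [6,7]. They are output-polynomial for fixed $p$ and have polynomial delay for $p=2$. They do not list the remaining supported vectors.
2. Face-by-face algorithms for the supported solutions. The algorithm of [12] explores each maximal efficient face through cycles of cost zero. Using the enumeration of optimal flows in [19], Könen and Stiglmayr [20] obtained output-polynomial time for fixed $p$. A flow may belong to many faces, and the best possible dependence on the output size was not determined.
3. Algorithms for the supported vectors [21]. Exponentially many flows may share one vector, so listing the solutions is not an efficient way to list the vectors. To our knowledge, no output-polynomial algorithm for this task has been published.

This paper gives upper and lower bounds for both tasks considered in [12]. Fix $p\ge2$ and put $r=\lfloor p/2\rfloor$. Let $L$ be the input length and $K$ the size of the set to be listed.

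(1) The supported efficient solutions can be listed in time $K^r\,\mathrm{poly}(L)$ and polynomial space (Theorem 3.2).

(2) The supported non-dominated vectors can be listed, with probability at least $2/3$, in time $K^{\max\{2,r\}}\,\mathrm{poly}(L)$ (Theorem 4.1).

(3) For $p\ge4$, an exponent below $r$ for either task would give an algorithm with running time $2^{(1-\varepsilon)N}S^{O(1)}$ for the satisfiability of nondeterministic branching programs with $N$ variables and size $S$. This is true for shortest paths in acyclic networks, with the extreme vectors supplied free of charge (Theorem 5.1).

The exponent $r$ is familiar from the upper bound theorem for polytopes [23], which also underlies the analysis in [7]. Results (1) and (2) show that, for $p\ge4$, the non-extreme solutions and vectors do not raise it. Result (3) shows that, conditionally, they suffice to force it, for any algorithm.

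Recent manuscripts claim subexponential algorithms for formulas of bounded clause width (see [24,27]), so the exponential time hypothesis and its strong version are not used. Result (3) is an unconditional reduction from a much more general satisfiability problem, following the proposal of Abboud et al. [1].

Section 2 fixes the notation. Sections 3 and 4 present the algorithms for the solutions and for the vectors. Section 5 contains the reduction, Section 6 illustrates it, and Section 7 concludes.

## 2. The multi-objective network flow problem

Consider a directed network without loops, with $m$ nodes, $n$ arcs and incidence matrix $A$. It has integer supplies $b$, finite integer capacities $u$, and a non-negative integer $p\times n$ cost matrix $C=(c^k_e)$. Let
$$X=\{x\in\mathbb R^n: Ax=b,\ 0\le x\le u\},\qquad X^I=X\cap\mathbb Z^n,\qquad Y^{\geqq}=CX+\mathbb R^p_{\geqq},$$
and assume $X\neq\emptyset$. The MOINF problem is to "minimize" $Cx$ over $X^I$. Unless stated otherwise, $p$ is fixed, and constants and polynomials may depend on it.

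A flow $x\in X^I$ is a *supported efficient solution* if it minimizes $\lambda^TCx$ over $X$ for some $\lambda>0$. The set of these flows is $X_s$, and $Y_s=CX_s$ is the set of *supported non-dominated vectors*. The vertices of $Y^{\geqq}$ form the set $Y_e\subseteq Y_s$ of *extreme vectors*. The algorithm of [12] also works with positive weights. For $p\ge3$, admitting every non-dominated vector on the boundary of $Y^{\geqq}$ gives a larger set, which cannot be listed in output-polynomial time unless P = NP [20].

An *efficient face* is a non-empty bounded face $F$ of $Y^{\geqq}$, of any dimension. These faces are exactly the sets of minimizers of positive weight vectors. The set $X_F=\{x\in X:Cx\in F\}$ is a face of $X$, and $CX_F=F$. Each vector of $Y_s$ lies in the relative interior $\operatorname{ri}F$ of exactly one efficient face.

It is convenient to work with the $p$-dimensional polytope
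$$P=\Big\{y\in Y^{\geqq}:\sum_k y_k\le R\Big\},\qquad R=1+\sum_{k,e}c^k_eu_e .$$
The efficient faces are the non-empty faces of $P$ that miss the hyperplane $\sum_ky_k=R$. A vertex of $P$ is either an extreme vector $y$, or lies on an unbounded edge of $Y^{\geqq}$ that leaves an extreme vector $y$ in a coordinate direction. In both cases $y$ is called its *base*. An extreme vector is the base of at most $p+1$ vertices.

A *flag* of a $j$-dimensional polytope is a chain of faces $F_0\subset\dots\subset F_{j-1}$ with $\dim F_i=i$. Two flags are *adjacent* if they differ in one face. Each flag is adjacent to exactly $j$ others. The following form of the upper bound theorem will be used.

**Theorem 2.1** ([5,23]). *For fixed $j$, a polytope of dimension at most $j$ with at most $v$ vertices has $O(v^{\lfloor j/2\rfloor})$ flags and faces.*

A *box* of $X_F$ is a set $\{x\in X_F:l'\le x\le u'\}$ with integer bounds $l',u'$. It is again a flow polytope, so its vertices are integer.

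Finally, the difference of two flows $x,x'\in X$ has a *conformal decomposition* $x'-x=\sum_i\alpha_iW_i$ with at most $n$ terms [2]. Here $\alpha_i>0$, and each $W_i\in\{0,\pm1\}^n$ is a cycle whose non-zero entries have the signs of $x'-x$. If $0\le\beta_i\le\alpha_i$, then $x+\sum_i\beta_iW_i$ is a flow lying coordinatewise between $x$ and $x'$.

## 3. An algorithm for the supported efficient solutions

The algorithm visits every efficient face $F$ and searches only for flows with image in $\operatorname{ri}F$. We first show how to visit the faces.

**Proposition 3.1.** *The flags of $P$ can be listed in polynomial space, the first $h$ of them in time $h\cdot\mathrm{poly}(L)$. The total time is $\mathrm{poly}(L)$ per flag, and within the same bounds each efficient face can be reported exactly once.*

**Proof.** Call a polytope *explicit* if it is given as a linear image of the solution set of a rational system of inequalities. The polytope $P$ is explicit. For such a polytope, linear programming finds in polynomial time a vertex minimizing a linear function, the smallest face containing a point, and a linear function whose minimizers are a given face. We store a face by the reduced echelon form of its affine hull, so that these computations depend only on the face.

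The vertex figure at $v$ is obtained by intersecting with a hyperplane that separates $v$ from the other vertices. It is explicit, of polynomial size, and of dimension one less. By iterating this construction at most $p$ times, one can compute a flag through a given face, and the flags adjacent to a given flag. By minimizing over the vertex figure, one finds an improving edge at any non-optimal vertex.

For distinct flags $\Phi,\Psi$ we define a flag $\mathrm{next}(\Phi,\Psi)$ adjacent to $\Phi$, such that iteration leads to $\Psi$. The definition is by induction on the dimension, and is trivial in dimension one. Let $v$ and $w$ be the vertices of $\Phi$ and $\Psi$.

(a) If $v=w$, apply the rule in the vertex figure at $v$.

(b) If $v\ne w$, compute from $w$ a linear function minimized only at $w$. Compute from $(v,w)$ a flag $\Psi'$ that starts with $v$ and an improving edge. If $\Phi\neq\Psi'$, take a step towards $\Psi'$ in the vertex figure at $v$. If $\Phi=\Psi'$, replace $v$ by the other end of that edge.

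The linear function decreases whenever the vertex changes, so the iteration reaches $\Psi$. For a fixed $\Psi$, the rule is a polynomial-time parent function of a spanning tree in a graph of degree $p$. Reverse search [3] traverses this tree within the stated bounds.

Finally, let $\Phi(F)$ be a flag through $F$ computed deterministically from $F$. On visiting $\Phi$, report those of its efficient faces $F$ for which $\Phi(F)=\Phi$. □

**Definition 3.1.** A non-empty subset of $X_F$ *spans* $F$ if its image is contained in no proper face of $F$.

**Proposition 3.2.** *In polynomial time one can decide whether a box $B$ of $X_F$ spans $F$ and, if so, find at most $p$ integer flows of $B$ that span $F$.*

**Proof.** If $B\ne\emptyset$,  start with any integer flow of $B$. Let $G$ be the smallest face containing the images of the flows chosen so far. If $G\ne F$, take a linear function $\varphi$ whose set of minimizers on $P$ is $G$, and maximize $\varphi(Cx)$ over $B$. Either this shows that $CB\subseteq G$, or it gives an integer flow that increases $\dim G$. Since $\dim F\le p-1$, at most $p$ flows are chosen. □

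The work on a face will be charged to disjoint sets of flows that span it. The next theorem bounds the total charge, although one flow may be charged by many faces. Its proof uses random sampling in the manner of Clarkson and Shor [10].

**Theorem 3.1.** *Let $Z\subseteq X_s$ consist of $k\geq1$ flows. For an efficient face $F$, let $\tau_F$ be the largest number of pairwise disjoint subsets of $Z$ that span $F$. Then*
$$\sum_F\tau_F=O(k^r\log 2k).$$

**Proof.** Fix $t$ with $1\le t\le k$. Draw $p$ batches, each of $\lceil k/t\rceil$ independent uniform elements of $Z$.

Consider a face $F$ with $\tau_F\ge t$. Before a batch is drawn, let $G$ be the smallest face containing the images of those earlier draws that lie in $X_F$. Initially $G$ is empty, of dimension $-1$. If $G\ne F$, each of the $t$ disjoint spanning sets contains a flow with image in $F\setminus G$. The batch therefore increases $\dim G$ with probability at least $1-(1-t/k)^{k/t}\ge1/2$. Hence, with probability at least $2^{-p}$, the sampled flows in $X_F$ span $F$.

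Let $Q$ be the convex hull of the images of all sampled flows. If $F$ is spanned, then $F\cap Q$ is a face of $Q$, and $F$ is the smallest face of $P$ containing it. Distinct spanned faces thus give distinct faces of $Q$. The polytope $Q$ has at most $2pk/t$ vertices. Taking expectations and using Theorem 2.1,
$$\#\{F:\tau_F\ge t\}=O\big((k/t)^r\big).$$
Summing over $t=1,\dots,k$ proves the theorem. □

**Algorithm 1.** *Supported efficient solutions.*

Input: A MOINF problem.
Output: The set $X_s$.

*Step 1*: List the efficient faces by Proposition 3.1. For each face $F$, perform Step 2 with the box $B=X_F$, given by $l'=0$ and $u'=u$.

*Step 2*: Test whether $B$ spans $F$.

(a) If it does not, discard $B$.

(b) If it does and $l'=u'$, output the only flow of $B$.

(c) Otherwise, take the first arc $e$ with $l'_e<u'_e$ and put $a=\lfloor(l'_e+u'_e)/2\rfloor$. Perform Step 2 on $\{x\in B:x_e\le a\}$ and then on $\{x\in B:x_e\ge a+1\}$.

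### 3.1. The correctness and complexity of the algorithm

**Theorem 3.2.** *For fixed $p\ge2$, Algorithm 1 lists $X_s$ without repetitions, in time $|X_s|^r\,\mathrm{poly}(L)$ and polynomial space. If the space restriction is dropped, the first $k$ solutions can be listed in time $k^r\,\mathrm{poly}(L)$ for every $k\le|X_s|$. In particular, polynomial delay is possible for $p\le3$.*

**Proof.** A single flow $x$ spans $F$ exactly when $Cx\in\operatorname{ri}F$, and then every box containing $x$ spans $F$. Each $x\in X_s$ is therefore output exactly once, and nothing else is output. The recursion has depth $O(L)$, so the space is polynomial.

For the time bound, say that the algorithm *meets* the flows found in the tests of Proposition 3.2. In addition, for each visited flag, choose vertices $z_j\in F_j\setminus F_{j-1}$ for $j=0,\dots,p$, where $F_{-1}=\emptyset$ and $F_p=P$. Let the algorithm meet one integer flow whose image is the base of $z_j$. This takes polynomial time per flag. All flows met belong to $X_s$.

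Suppose that $k$ distinct flows have been met so far. The chosen vertices then have a convex hull $Q$ with at most $(p+1)k$ vertices. For a visited flag, $F_j\cap Q$ is a $j$-dimensional face of $Q$ that determines $F_j$. Hence $O(k^r)$ flags have been visited.

Call a spanning box *terminal* if it has no spanning child. For a given $F$, the terminal boxes are pairwise disjoint, and each contains flows that have been met and that span $F$. By Theorem 3.1, $O(k^r\log2k)$ terminal boxes have been completed. Every spanning box examined lies on the path to one of these or on the current recursion path. Every discarded box is a child of a spanning box. Since $\log k\le L$, the time spent so far is $k^r\,\mathrm{poly}(L)$.

At termination $k=|X_s|$, which gives the first claim. For the second, keep the flows met in a dictionary and output each one when it is first met. For $r=1$, releasing these flows from a queue at fixed polynomial intervals gives polynomial delay. □

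## 4. An algorithm for the supported non-dominated vectors

We first show that the vectors in the relative interior of a face are attained in a box whose width is governed by their number. The argument is a proximity argument of the kind introduced in [11].

Let $x^\circ$ be a rational point of $\operatorname{ri}X_F$, computed in polynomial time. For an integer $t\ge1$, put
$$B_F(t)=\{x\in X_F:\ \lceil x^\circ_e\rceil-n(t+1)\le x_e\le\lfloor x^\circ_e\rfloor+n(t+1)\ \text{ for all } e\}.$$
This box contains $x^\circ$. Let $I_F(t)$ be the set of images of its integer flows that lie in $\operatorname{ri}F$.

**Proposition 4.1.** *If $|I_F(t)|\le t$, then $I_F(t)=Y_s\cap\operatorname{ri}F$.*

**Proof.** Let $x\in X^I$ satisfy $Cx\in\operatorname{ri}F$. Take a conformal decomposition $x-x^\circ=\sum_i\alpha_iW_i$. For integers $0\le\beta_i\le\lfloor\alpha_i\rfloor$, the vector
$$x(\beta)=x-\sum_i(\lfloor\alpha_i\rfloor-\beta_i)W_i$$
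is an integer flow between $x^\circ$ and $x$. The face $X_F$ is defined by fixing arcs at their bounds, so $x(\beta)\in X_F$.

A bound that is tight at $x(\beta)$ is tight at $x$ or at $x^\circ$. In the second case it is tight throughout $X_F$, and so again at $x$. Every face of $X$ containing $x(\beta)$ therefore contains $x$. Applying this to $X_G$ for the proper faces $G$ of $F$ gives $Cx(\beta)\in\operatorname{ri}F$. Moreover, $x(\beta)\in B_F(t)$ if all $\beta_i\le t$.

Suppose that $CW_i\neq0$ and $\lfloor\alpha_i\rfloor\ge t$ for some $i$. Taking $\beta_i=0,\dots,t$, with the other coefficients zero, gives $t+1$ elements of $I_F(t)$. This is excluded. Now take $\beta_i=\lfloor\alpha_i\rfloor$ when $CW_i\ne0$, and $\beta_i=0$ otherwise. Then $x(\beta)\in B_F(t)$ and $Cx(\beta)=Cx$. □

The image of a box will be computed by interpolating a determinant. Determinants are a classical tool for exact-weight problems [8], and capacities can be represented by blocks [13]. We use Toeplitz blocks in order to obtain a running time linear in the width of the box. Three known results are needed.

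(T1) Let $J$ be the lower shift matrix of order $\nu$, and let $M$ be a matrix of that order over $\mathbb F_\ell$. Given $M-JMJ^T$ as a sum of $a$ matrices of rank one, $\det M$ can be computed with $\nu\cdot\mathrm{poly}(a,\log\nu)$ field operations. The algorithm is randomized, with failure probability at most $\nu^{O(1)}/\ell$. See [17] and [26, Chapter 5].

(T2) Let $q$ be a power of 3, let $\omega\in\mathbb F_\ell$ have order $q$, and let $f\in\mathbb F_\ell[z]$ have degree less than $q$ and at most $h$ terms. Then $f$ can be recovered from $f(1),f(\omega),\dots,f(\omega^{2h-1})$ in expected time $h\cdot\mathrm{poly}(\log h,\log\ell)$. This is the algorithm of [4] in a subgroup of smooth order [18].

(T3) For powers $q$ of 3, the number of primes $\ell\le q^3$ with $\ell\equiv1\pmod q$ is $\Omega(q^2/\log q)$ [15]. Suitable $\ell$ and $\omega$ can thus be found by sampling, in expected time $\mathrm{poly}(\log q)$.

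**Proposition 4.2.** *Let $B$ be a non-empty box with $u'_e-l'_e\le U$ for all $e$, where $U\geq 1$. Suppose its integer flows have $T$ distinct images. For any fixed $c$, these images can be listed without knowing $T$, in expected time $UT\cdot\mathrm{poly}(L)$, except on an error event of probability at most $2^{-L^c}$.*

**Proof.** After a translation, we may assume that $B=\{x:Ax=b,\ 0\le x\le u\}$ with $u_e\le U$. Put $\kappa_e=\sum_kc^k_eR^{k-1}$. The digits of $\kappa^Tx$ in base $R$ are then the components of $Cx$.

*A transportation table.* Give each arc $e=(i,j)$ a row with two cells. Cell $(e,i)$ contains $u_e-x_e$, and cell $(e,j)$ contains $x_e$. The integer flows correspond bijectively to the non-negative integer tables on these cells with row sums $u_e$ and column sums
$$d_i=\sum_{e\text{ leaving }i}u_e-b_i .$$
Put $\nu=\sum_eu_e=\sum_id_i\le nU$. The case $\nu=0$ is trivial.

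Form a matrix $M(z)$ of order $\nu$, with block rows of heights $u_e$ and block columns of widths $d_i$. For $e=(i,j)$, block $(e,i)$ is $H_e$ and block $(e,j)$ is $z^{\kappa_e}H'_e$. The matrices $H_e,H'_e$ are Toeplitz, with a separate indeterminate on each diagonal. All other blocks are zero.

Counting the entries that a permutation takes from each block gives a table. Therefore
$$\det M(z)=\sum_{x\in B\cap\mathbb Z^n}a_x\,z^{\kappa^Tx},$$
where $a_x$ has total degree $\nu$ and is homogeneous of degree $x_e$ in the indeterminates of $H'_e$.

*No flow is lost.* We claim that $a_x\ne0$ over any field with more than $\nu$ elements. Give the $\nu$ units in the table of $x$ distinct non-zero values $t_1,\dots,t_\nu$. In the Toeplitz matrix of each cell, let the entry in position $(g,g')$ be $\sum_lt_l^{\,g-g'}$, where the sum runs over the units of that cell. Then multiply $H'_e$ by a new variable $w_e$.

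With this specialization, $M(1)=VDW^T$. After their columns are permuted, $V$ and $W$ are block diagonal with square Vandermonde blocks, in the $t_l$ and the $t_l^{-1}$ respectively. Both are invertible. The matrix $D$ is diagonal with determinant $\prod_ew_e^{x_e}$. The coefficient of this monomial in $\det M(1)$ is the value of $a_x$, so $a_x\neq0$.

Different flows give different multidegrees, so no cancellation occurs. The powers of $z$ in $\det M(z)$ are exactly the encoded images.

*Interpolation.* Choose $q>R^p$ of sufficiently large polynomial bit length, and choose $\ell,\omega$ by (T3). Substitute independent uniform elements of $\mathbb F_\ell$ for the indeterminates. The resulting polynomial $f(z)$ keeps all $T$ terms, except with probability at most $T\nu/\ell$.

The matrix $M-JMJ^T$ vanishes outside the first row of each block row and the first column of each block column. It is thus an explicit sum of at most $m+n$ matrices of rank one. By (T1), an evaluation of $f$ takes time $U\cdot\mathrm{poly}(L)$.

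Apply (T2) with $h=1,2,4,\dots$, abandoning an attempt if it breaks down. Accept the first candidate of degree less than $R^p$ that agrees with $f$ at a fresh random point. A wrong candidate passes with probability at most $R^p/\ell$, and the correct one is found with $h<2T$. The numbers $T,\nu,R^p$ are at most $2^{\mathrm{poly}(L)}$, so the choice of $q$ gives the required error bound. □

**Algorithm 2.** *Supported non-dominated vectors.*

Input: A MOINF problem.
Output: The set $Y_s$.

*Step 1*: List the efficient faces by Proposition 3.1. For each face $F$, set $t:=1$ and perform Step 2.

*Step 2*: List the images of the integer flows of $B_F(t)$ by Proposition 4.2. Keep those in $\operatorname{ri}F$, which form $I_F(t)$.

(a) If $|I_F(t)|\le t$, output $I_F(t)$.

(b) Otherwise, set $t:=2t$ and repeat Step 2.

### 4.1. The correctness and complexity of the algorithm

**Theorem 4.1.** *For fixed $p\ge2$, with probability at least $2/3$, Algorithm 2 lists $Y_s$ without repetitions in time $|Y_s|^{\max\{2,r\}}\,\mathrm{poly}(L)$.*

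**Proof.** An error-free run makes at most $2^{\mathrm{poly}(L)}$ calls to Proposition 4.2. We can therefore make all calls correct with probability at least $9/10$. The output is then correct by Proposition 4.1.

Put $K=|Y_s|$, $K_F=|Y_s\cap F|$ and $k_F=|Y_s\cap\operatorname{ri}F|$. The polytope $P$ has at most $(p+1)K$ vertices, so Step 1 takes time $K^r\,\mathrm{poly}(L)$. The doubling stops with $t\le2k_F+1$. The expected time for $F$ is thus $(k_F+1)K_F\,\mathrm{poly}(L)$. Since $\sum_Fk_F=K$, we have $\sum_Fk_FK_F\le K^2$.

It remains to bound $\sum_FK_F$, the number of pairs $(y,F)$ with $y\in Y_s\cap F$. A pair in which $y$ is a vertex is part of a flag, so there are $O(K^r)$ such pairs.

Otherwise $y\in\operatorname{ri}G$ for a face $G$ with $\dim G\ge1$. The faces containing $G$ correspond to the faces of the quotient polytope $P/G$, which has dimension at most $p-2$. A vertex of $P/G$ is the smallest face containing $G$ and some vertex of $P$, so $P/G$ has $O(K)$ vertices. Hence $y$ lies in $O(K^{r-1})$ faces.

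Altogether $\sum_FK_F=O(K^r)$. Markov's inequality completes the proof. □

## 5. A lower bound for four or more objectives

**Definition 5.1.** A *nondeterministic branching program* is an acyclic directed graph with a source and a sink, in which each arc is unlabelled or carries a literal of one of $N$ Boolean variables. Its size $S$ is its number of arcs. It is *satisfiable* if some assignment makes all literals on some source–sink path true.

Series and parallel composition turn any formula built from literals by conjunction and disjunction into a program of the same size. The following is a form of the hypothesis proposed in [1].

**Hypothesis B.** For no $\varepsilon>0$ does a bounded-error randomized algorithm decide the satisfiability of these programs in time $2^{(1-\varepsilon)N}S^{O(1)}$.

The reduction encodes $N/r$ variables in the ratio of two weights. A network of size $2^{o(N)}$ must then be able to read them. This is possible because parametric shortest paths can have superpolynomially many breakpoints, as shown by Carstensen [9] and by Mulmuley and Shah [25]; see also [14]. The next construction is a closed-form variant of theirs in which the digits of the parameter appear on the shortest path.

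Let $d,s\ge1$ and $\mathcal D=\{0,\dots,2^s-1\}$. The graph $\mathcal G$ has nodes $(t,z)$ with $0\le t\le2^d-1$ and $0\le z\le t(2^s-1)$. For $t\geq1$ and $w\in\mathcal D$, it has an arc from each node $(t-1,z)$ to $(t,z+w)$. This arc has *position* $t$ and *digit* $w$. The source is $(0,0)$, and all nodes of the last layer are joined to a sink.

Every source–sink path has $2^d$ arcs, and every layer has at most $2^{d+s}$ nodes. The paths correspond to the words $w=(w_1,\dots,w_{2^d-1})$ over $\mathcal D$. The *label* of a path is $(w_1,w_2,w_4,\dots,w_{2^{d-1}})$, regarded as a string of $ds$ bits.

**Proposition 5.1.** *In time polynomial in $2^{d+s}$, one can compute integers $\alpha_e>\beta_e\ge1$ such that the arc costs $\alpha_e+\mu\beta_e$ have the following properties.*

(i) *For every $a\in\mathcal D^d$, there is a positive integer $\mu(a)$ at which the shortest path is unique and has label $a$.*

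(ii) *The shortest path length $h(\mu)$, for $\mu\in\mathbb R$, is concave and has at most $\Pi=2^{d(d+s+1)}$ linear pieces.*

(iii) *There are two shortest paths at each breakpoint of $h$, and one elsewhere.*

**Proof.** (i) Put $\eta=2^{s+1}$, $\theta_j=\eta^{d-j}$ and $\mu(a)=1+\sum_j\theta_ja_j$, so that $\mu(a)\le\eta^d$. A position has *level* $j$ if it is an odd multiple of $2^{j-1}$. For a word $w$, write $\pi_t=w_t(w_1+\dots+w_{t-1})$, and define
$$E_j(w,\mu)=\sum_{t\text{ of level }j}\Big[\theta_jw_t^2-2(\mu-1)w_t+2\sum_{i<j}\theta_i\big(\pi_{t+2^{i-1}}-\pi_{t-2^{i-1}}\big)\Big].$$
Both $w_t$ and $\pi_t$ are determined by the arc used at position $t$. Hence $E_j$ is a sum of arc costs that are affine in $\mu$ with integer coefficients.

Take an integer $M$, of polynomial bit length, that exceeds $2|E_j(w,\mu)|+1$ for all $j$, all $w$ and all $1\le\mu\le\eta^d$. Use the costs of $\sum_jM^{d-j}E_j$. At $\mu=\mu(a)$, a shortest path then minimizes $(E_1,\dots,E_d)$ lexicographically.

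We show by induction on $j$ that the words minimizing $(E_1,\dots,E_j)$ are exactly those with digit $a_i$ at every position of level $i$, for all $i\le j$. Consider the words that have this property for $i<j$. Let $t$ have level $j$, and let $i<j$. The positions $t\pm2^{i-1}$ have level $i$, and all positions between them other than $t$ have lower level. Therefore
$$\pi_{t+2^{i-1}}-\pi_{t-2^{i-1}}=a_i\sum_{t'=t-2^{i-1}}^{t+2^{i-1}-1}w_{t'}=a_iw_t+\text{constant}.$$
On these words, it follows that
$$E_j=\text{constant}+\theta_j\sum_{t\text{ of level }j}(w_t-a_j-\rho)^2,\qquad \rho=\sum_{i>j}a_i\eta^{j-i}.$$
Since $0\le\rho\le(2^s-1)/(\eta-1)<1/2$, the minimum is attained exactly when all these digits equal $a_j$. This proves (i).

(iii) Number the arcs $1,\dots,n_0$ and put $\Omega=\eta^d\,5^{n_0^2+n_0+2}$. Replace $\alpha_e$ by $\Omega\alpha_e+5^e$, and $\beta_e$ by $\Omega\beta_e+5^{n_0e}$. At $\mu(a)$, the added terms change a difference of path lengths by less than $\Omega$, so (i) is preserved.

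Distinct paths now have distinct slopes, as is seen modulo $\Omega$. The shortest path is therefore unique away from the breakpoints.

Suppose that three paths have the same length at some $\mu$. Three distinct 0–1 vectors are not collinear, so their differences give linearly independent vectors $v,v'\in\{0,\pm1\}^{n_0}$ with
$$(\alpha^Tv)(\beta^Tv')-(\alpha^Tv')(\beta^Tv)=0 .$$
Modulo $\Omega$, the left side is $\sum_{e,f}(v_ev'_f-v'_ev_f)5^{e+n_0f}$. The exponents are distinct, and the coefficients lie in $[-2,2]$ and are not all zero. This sum is thus non-zero and less than $\Omega$ in absolute value, a contradiction.

Adding one constant to all $\beta_e$ and another to all $\alpha_e$ gives $\alpha_e>\beta_e\ge1$. It changes no comparison, since all paths have the same number of arcs.

(ii) We use Gusfield's argument [16]. Let $\Pi_i$ be the largest number of pieces of a distance function between two nodes that are $2^i$ layers apart. Then $\Pi_0=1$. Minimizing over the middle node gives $\Pi_i\le2^{d+s}\cdot2\Pi_{i-1}$, and hence $\Pi_d\le\Pi$. □

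At a breakpoint, two copies of $\mathcal G$ may display different labels. The following averaging detects this situation. Put $\Delta=1+\sum_e\beta_e$ and
$$\bar h(\mu)=\tfrac12\big(h(\mu-1/\Delta)+h(\mu+1/\Delta)\big).$$

**Proposition 5.2.** *For $\mu>0$ we have $0<\bar h(\mu)\le h(\mu)$. If equality holds, the shortest path at $\mu$ is unique. Equality holds at every $\mu(a)$.*

**Proof.** Positivity follows from $\alpha_e>\beta_e\geq 1$. By concavity, $\bar h(\mu)\le h(\mu)$, with equality exactly when $h$ is affine on $[\mu-1/\Delta,\mu+1/\Delta]$. In that case $\mu$ is not a breakpoint.

At $\mu(a)$, all other paths are longer than the shortest by at least one. Their slopes differ from its slope by less than $\Delta$. The same path is therefore shortest on the whole interval. □

We now build the network. Let $r\ge2$, and consider a program with $rds$ variables, divided into $r$ blocks of $d$ digits of $s$ bits each. By subdividing arcs, we may assume that all its source–sink paths have the same number $T\geq1$ of arcs. Its size becomes $O(S^2)$.

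The network has unit capacities and sends one unit through $r+1$ parallel branches. It is acyclic, so its integer flows are paths. Costs that are not specified are zero, including the last objective when $p$ is odd.

(a) *Outer branch $i$*, for $i=1,\dots,r$, consists of two copies of $\mathcal G$ in series. In objectives $(2i-1,2i)$, arc $e$ costs $rT(\Delta\alpha_e-\beta_e,\ \Delta\beta_e)$ in the first copy and $rT(\Delta\alpha_e+\beta_e,\ \Delta\beta_e)$ in the second.

(b) *The inner branch* is the program, with each arc replaced by $r$ copies of $\mathcal G$ in series. In the $i$th copy, arc $e$ costs $2\Delta(\alpha_e,\beta_e)$ in objectives $(2i-1,2i)$. Suppose the program arc carries a literal on a bit of digit $j$ of block $i$. Then the arcs of position $2^{j-1}$ whose digit falsifies this literal are deleted from its $i$th copy.

Nodes that lie on no source–sink path are removed. The construction takes time polynomial in $r$, $S$ and $2^{d+s}$.

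**Proposition 5.3.** *The network has the following properties.*

(i) *Some inner path is supported if and only if the program is satisfiable.*

(ii) *At most $K_0=10r\Pi$ outer paths are supported.*

(iii) *The set $Y_e$ can be computed in time $K_0\,\mathrm{poly}(L)$.*

**Proof.** Let $\lambda>0$ and $\mu_i=\lambda_{2i}/\lambda_{2i-1}$. The least weighted cost in outer branch $i$ is
$$o_i=2rT\Delta\,\lambda_{2i-1}\bar h(\mu_i).$$
Every inner path $x$ satisfies
$$\lambda^TCx\ \ge\ 2T\Delta\sum_{i=1}^r\lambda_{2i-1}h(\mu_i)\ \ge\ \frac1r\sum_{i=1}^ro_i\ \ge\ \min_io_i .\tag{1}$$

(i) Suppose that $x$ is optimal, so that equality holds throughout (1). By the first equality, $x$ follows a shortest path of $\mathcal G$ at $\mu_i$ in each of the $T$ copies for block $i$ that it traverses. By the second equality and Proposition 5.2, this shortest path is unique. The labels of these $r$ paths define one assignment. Because of the deleted arcs, this assignment satisfies every literal on the program path followed by $x$.

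Conversely, let $(a^1,\dots,a^r)$ be a satisfying assignment. Put $\mu_i=\mu(a^i)$, $\lambda_{2i-1}=1/h(\mu_i)$ and $\lambda_{2i}=\mu_i/h(\mu_i)$. If $p$ is odd, put $\lambda_p=1$. Follow an accepting path of the program, using the shortest path at $\mu_i$ in each copy for block $i$. No deleted arc is needed, and equality holds throughout (1).

(ii) A supported path in outer branch $i$ consists of shortest paths of $\mathcal G$ at $\mu-1/\Delta$ and $\mu+1/\Delta$, for some $\mu>0$. There are fewer than $2\Pi$ values of $\mu$ for which one of these is a breakpoint, and each gives at most four paths. Each of the at most $2\Pi$ remaining intervals gives one path.

(iii) By (1), every positive weighted sum has an optimal outer path. Each extreme vector is therefore an extreme vector of an outer branch. Conversely, an extreme vector of outer branch $i$ becomes the unique optimal vector when its two weights are suitably chosen and the other weights are large. Indeed, the last inequality in (1) is then strict. Thus $Y_e$ is found by solving $r$ bi-objective problems by dichotomic search [6]. By the count in (ii), this takes time $K_0\,\mathrm{poly}(L)$. □

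### 5.1. The consequences for the complexity of the problem

**Theorem 5.1.** *Fix $p\ge4$ and $\gamma\ge1$. Suppose that an algorithm lists $X_s$, or lists $Y_s$, with probability at least $2/3$ in time $K^\gamma\,\mathrm{poly}(L)$, where $K$ is the size of that set. It need only work for one unit of flow in acyclic networks with unit capacities, and it may receive $Y_e$ free of charge. Then the satisfiability of nondeterministic branching programs can be decided with bounded error in time*
$$2^{(\gamma/\lfloor p/2\rfloor+o(1))N}\,S^{O(1)} .$$

**Proof.** Take $d=\lceil N^{1/3}\rceil$ and $s=\lceil N/(rd)\rceil$, adding unused variables as necessary. Then
$$L=2^{O(N^{2/3})}S^{O(1)},\qquad K_0=2^{N/r+O(N^{2/3})}.$$
Build the network and compute $Y_e$. As in [22], run the listing algorithm for the time it is allowed when $K=K_0$. Answer "unsatisfiable" if it halts without listing an inner path or the vector of an inner path. Answer "satisfiable" otherwise. Vectors of inner paths are recognized by having positive first and third components.

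Consider a run that is correct and meets its time bound. If the program is unsatisfiable, Proposition 5.3 gives $K\le K_0$, so the run halts in time with outer paths or vectors only. If the program is satisfiable, the run cannot halt without listing an inner path or its vector. The answer is correct in both cases, and the total time is $K_0^\gamma\,\mathrm{poly}(L)$. □

**Corollary 5.1.** *Assume Hypothesis B. For each fixed $p\ge4$, the least exponent $\gamma$ for which $X_s$ can be listed with bounded error in time $K^\gamma\,\mathrm{poly}(L)$ is $\lfloor p/2\rfloor$. The same holds for $Y_s$. The set $X_s$ can be listed with polynomial delay if and only if $p\le3$.*

**Proof.** Combine Theorems 3.2, 4.1 and 5.1. Polynomial delay implies $\gamma=1$. □

A weaker assumption already forces the exponent to grow with $p$. Suppose only that, for some $\sigma>0$, the programs cannot be decided in time $2^{\sigma N}S^{O(1)}$. Theorem 5.1 then gives $\gamma\ge\sigma\lfloor p/2\rfloor$.

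**Corollary 5.2.** *If $p$ is part of the input, neither $X_s$ nor $Y_s$ can be listed in deterministic output-polynomial time unless P = NP, even when $Y_e$ is given.*

**Proof.** Take $d=s=1$ and $r=N$. The network has polynomial size and $K_0=O(N)$. The procedure in the proof of Theorem 5.1 then decides satisfiability in polynomial time. □

## 6. An illustrative example

Take $p=4$ and $d=s=1$, so that each of the two blocks is one variable. The graph $\mathcal G$ has two paths. To keep the numbers small, give the path with label 0 the length $2+2\mu$, give the path with label 1 the length $5+\mu$, and take $\Delta=1$. The conclusions of Proposition 5.2 hold with $\mu(0)=1$ and $\mu(1)=5$.

Let the program consist of $T=2$ arcs in series. In its own two objectives, an outer branch has the vectors $(16,16)$, $(24,12)$, $(32,12)$ and $(40,8)$. The third is dominated. The network therefore has six extreme vectors, three from each outer branch. Its maximal efficient faces are four tetrahedra, each joining an edge of the first branch to an edge of the second.

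In each block, an inner path costs $(8,8)$ if both copies have label 0, and $(20,4)$ if both have label 1. It costs $(14,6)$ if the labels disagree. The first two vectors are halves of extreme vectors. The third is dominated by $\frac12(24,12)$, so an inner path with disagreeing labels is never supported.

*Case 1: the literals are $\xi_1$ and $\neg\xi_2$.* One inner path has consistent labels. Its vector is
$$(20,4,8,8)=\tfrac12(40,8,0,0)+\tfrac12(0,0,16,16).$$
For $\lambda=(2,10,5,5)$, these three vectors have weighted cost 160, and the other extreme vectors have costs 168, 180, 192 and 240. There are thus seven supported efficient solutions. Algorithm 1 outputs the inner path only when it processes the edge between the two extreme vectors above, although this path also belongs to two triangles and a tetrahedron.

*Case 2: the literals are $\xi_1$ and $\neg\xi_1$.* Every inner path costs $(14,6)$ in the first block. There are only six supported efficient solutions.

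The polyhedron $Y^{\geqq}$ is the same in both cases. The cases differ only in whether a face contains a further attained vector.

## 7. Conclusions

For a fixed number of objectives, we have given algorithms that list the supported efficient solutions and the supported non-dominated vectors of an integer network flow problem, with arbitrary binary costs and capacities. Their exponents in the output size are $\lfloor p/2\rfloor$ and $\max\{2,\lfloor p/2\rfloor\}$. Under Hypothesis B, both are optimal from four objectives onwards, even if the extreme vectors are known.

The algorithm for the vectors is randomized, and its bound concerns the vectors alone, without a representative flow for each. Its exponent 2 is not claimed to be optimal for two or three objectives. The polynomial factors have not been optimized in either algorithm.

## References

[1] A. Abboud, T.D. Hansen, V. Vassilevska Williams, R. Williams, Simulating branching programs with edit distance and friends, or: A polylog shaved is a lower bound made, in: Proceedings of STOC, 2016, pp. 375–388.

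[2] R.K. Ahuja, T.L. Magnanti, J.B. Orlin, Network Flows: Theory, Algorithms, and Applications, Prentice Hall, 1993.

[3] D. Avis, K. Fukuda, Reverse search for enumeration, Discrete Applied Mathematics 65 (1996) 21–46.

[4] M. Ben-Or, P. Tiwari, A deterministic algorithm for sparse multivariate polynomial interpolation, in: Proceedings of STOC, 1988, pp. 301–309.

[5] L.J. Billera, R. Ehrenborg, Monotonicity of the cd-index for polytopes, Mathematische Zeitschrift 233 (2000) 421–441.

[6] F. Bökler, M. Ehrgott, C. Morris, P. Mutzel, Output-sensitive complexity of multiobjective combinatorial optimization, Journal of Multi-Criteria Decision Analysis 24 (2017) 25–36.

[7] F. Bökler, P. Mutzel, Output-sensitive algorithms for enumerating the extreme nondominated points of multiobjective combinatorial optimization problems, in: Proceedings of ESA, 2015, pp. 288–299.

[8] P.M. Camerini, G. Galbiati, F. Maffioli, Random pseudo-polynomial algorithms for exact matroid problems, Journal of Algorithms 13 (1992) 258–273.

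[9] P.J. Carstensen, The complexity of some problems in parametric linear and combinatorial programming, Ph.D. thesis, University of Michigan, 1983.

[10] K.L. Clarkson, P.W. Shor, Applications of random sampling in computational geometry, II, Discrete & Computational Geometry 4 (1989) 387–421.

[11] W. Cook, A.M.H. Gerards, A. Schrijver, É. Tardos, Sensitivity theorems in integer linear programming, Mathematical Programming 34 (1986) 251–264.

[12] A. Eusébio, J.R. Figueira, On the computation of all supported efficient solutions in multi-objective integer network flow problems, European Journal of Operational Research 199 (2009) 68–76.

[13] H.N. Gabow, P. Sankowski, Algebraic algorithms for b-matching, shortest undirected paths, and f-factors, arXiv:1304.6740.

[14] K. Gajjar, J. Radhakrishnan, Parametric shortest paths in planar graphs, arXiv:1811.05115.

[15] P.X. Gallagher, Primes in progressions to prime-power modulus, Inventiones Mathematicae 16 (1972) 191–201.

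[16] D. Gusfield, Sensitivity analysis for combinatorial optimization, Ph.D. thesis, University of California, Berkeley, 1980.

[17] E. Kaltofen, Asymptotically fast solution of Toeplitz-like singular linear systems, in: Proceedings of ISSAC, 1994, pp. 297–304.

[18] E. Kaltofen, Fifteen years after DSC and WLSS2: What parallel computations I do today, in: Proceedings of PASCO, 2010, pp. 10–17.

[19] D. Könen, D.R. Schmidt, C. Spisla, Finding all minimum cost flows and a faster algorithm for the K best flow problem, arXiv:2105.10225.

[20] D. Könen, M. Stiglmayr, An output-polynomial time algorithm to determine all supported efficient solutions for multi-objective integer network flow problems, arXiv:2305.12867.

[21] D. Könen, M. Stiglmayr, Output-sensitive complexity of multi-objective integer network flow problems, arXiv:2312.01786.

[22] E.L. Lawler, J.K. Lenstra, A.H.G. Rinnooy Kan, Generating all maximal independent sets: NP-hardness and polynomial-time algorithms, SIAM Journal on Computing 9 (1980) 558–565.

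[23] P. McMullen, The maximum numbers of faces of a convex polytope, Mathematika 17 (1970) 179–184.

[24] MIT Hardness Group, J. Brunner, E.D. Demaine, F. Frei, T. Gomez, M. Hecher, J. Li, J. Lynch, ETH is dead, long live SH, arXiv:2611.02650.

[25] K. Mulmuley, P. Shah, A lower bound for the shortest path problem, Journal of Computer and System Sciences 63 (2001) 253–267.

[26] V.Y. Pan, Structured Matrices and Polynomials: Unified Superfast Algorithms, Birkhäuser, 2001.

[27] A refutation of #ETH via ring CSPs, and its algorithmic consequences, arXiv:2612.34699.
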